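# A short proof of the full description of the polytope of the lowest nonzero row of an assignment matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Append to each $k$-by-$n$ binary matrix having a single 1 per column the index of its lowest nonzero row, and take the convex hull. Ben-Ameur, Glorieux and Neto found a complete linear description of this polytope by classifying its facets. We give a short, self-contained proof of their theorem for all $n,k\ge 1$. A classical rounding handles the upper bounds on the index. Every valid lower bound reduces to the listed ones by taking the minimum of $nk$ numbers. The proof uses neither facets nor induction.

## 1 Introduction and motivations

Let $n$ and $k$ be positive integers and write $[\![1,k]\!]=\{1,\dots,k\}$. An *assignment* is a vector $z=(z^1,\dots,z^n)\in[\![1,k]\!]^n$. Its matrix $Y(z)$ has $k$ rows and $n$ columns, and its entry $y^i_l$ in column $i$ and row $l$ is 1 if $z^i=l$ and 0 otherwise. The lowest nonzero row has index $\min z=\min_i z^i$. We study the polytope

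$$P=\operatorname{Conv}\big\{(Y(z),\min z)\ :\ z\in[\![1,k]\!]^n\big\}.$$

Ben-Ameur, Glorieux and Neto [2] introduced $P$ and its variants in connection with frequency assignment, makespan scheduling and graph orientation. Their main result [2, Theorem 5] is a linear description of $P$. To prove it, they determine the coefficients of an arbitrary facet by exchange arguments. This takes two inductions for the facets bounding the index from above, a case analysis for those bounding it from below, and a separate lemma for the others. The journal version [3] also presents compact extended formulations. We had access only to its abstract, so our comparisons refer to [2].

The problem also has a probabilistic reading. A point $(y,h)$ lies in $P$ exactly when $h$ is the expected minimum of some random variables whose distributions are the columns of $y$. The largest such $h$ comes from the comonotone coupling of Hoeffding and Fréchet [4]. This construction also underlies the Lovász extension [7] and is a basic case of Zuckerberg's method for convex hull proofs [9, 5]. The smallest such $h$ is given by the maximally dependent variables of Lai and Robbins [6] (see also [8]).

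These two constructions yield another proof of the theorem, the simplest we know how to assemble from earlier work. The second construction is the more delicate one. One finds the level at which the lower tails reach total mass one, splits the atoms at that level, and places the tails on disjoint events. One then completes the joint distribution and evaluates the expected minimum.

Our proof keeps the comonotone coupling, which is Lemma 2 and is not new, and dispenses with the second construction. Lemma 3 replaces it by examining a single assignment. The reason this works is that minimizing $\min z$ plus a linear cost amounts to choosing one cell of the matrix, and the optimal value is itself the parameter of an inequality that certifies optimality.

Some smaller ingredients are also borrowed. The tail sums below appear in the separation algorithm of [2]. Normalizing the columns and varying one of them are steps in the proof of [2, Lemma 4], where they serve to determine coefficients that we only need to bound. Treating a maximum of affine functions piece by piece in a dual argument is standard (see, e.g., [1]). None of these results is assumed here. The only fact we use about polytopes is that each is the intersection of the closed half-spaces containing it.

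Section 2 contains the whole proof. Sections 3 and 4 recover the results of [2] on separation and on the variants of $P$, and Section 5 concludes.

## 2 A full description of $P$

Throughout, $i$ ranges over $[\![1,n]\!]$ and $l$ over $[\![1,k]\!]$. We write $a^+=\max(a,0)$ and $\langle c,y\rangle=\sum_{i,l}c^i_ly^i_l$. Let $\Delta$ be the set of nonnegative real $k$-by-$n$ matrices in which every column sums to 1, and let

$$\Lambda=\Big\{\lambda\in\mathbb Z_{\ge0}^{k\times n}\ :\ \lambda^i_1\le\dots\le\lambda^i_k\ \ \forall i,\quad \sum_i\lambda^i_l=l-1\ \ \forall l\Big\}.$$

The system of [2] defines the polyhedron $\tilde P$ of all $(y,h)\in\Delta\times\mathbb R$ such that

$$h\le 1+\langle\lambda,y\rangle\qquad\forall\lambda\in\Lambda,\tag{1}$$

$$h+\sum_{i,l}(t-l)^+y^i_l\ge t\qquad\forall t\in[\![1,k]\!].\tag{2}$$

For $y\in\Delta$, put $s^i_l=y^i_l+\dots+y^i_k$, so that $s^i_1=1$. A matrix belongs to $\Lambda$ exactly when its row 1 is zero and each row $l\ge2$ is obtained from row $l-1$ by adding 1 in some column $i_l$. In that case $\langle\lambda,y\rangle=\sum_{l=2}^k s^{i_l}_l$. Since the indices $i_l$ can be chosen freely, the family (1) is equivalent to

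$$h\le H(y):=\sum_{l=1}^k\min_i s^i_l.\tag{3}$$

**Lemma 1.** $P\subseteq\tilde P$.

*Proof.* By convexity it suffices to consider $(y,h)=(Y(z),\min z)$. Here $\min_i s^i_l$ is 1 for $l\le h$ and 0 for $l>h$, so $H(y)=h$. In the sum in (2), all terms are nonnegative, and a column with $z^i=h$ contributes $(t-h)^+\ge t-h$. □

**Lemma 2.** *For every $y\in\Delta$, the point $(y,H(y))$ belongs to $P$.*

*Proof.* Draw $\theta$ uniformly from $(0,1]$, and for each $i$ let $z^i$ be the largest $l$ with $\theta\le s^i_l$. Then $z^i\ge l$ if and only if $\theta\le s^i_l$. Hence

$$\Pr(z^i=l)=y^i_l\qquad\text{and}\qquad\Pr(\min z\ge l)=\min_i s^i_l.$$

Summing the second identity over $l$ gives $\mathbb E[\min z]=H(y)$. So $(y,H(y))$ is the expectation of $(Y(z),\min z)$, which is a convex combination of points of $P$. □

**Lemma 3.** *Let $c\in\mathbb R^{k\times n}$ and $\gamma\in\mathbb R$. If $h+\langle c,y\rangle\ge\gamma$ is valid for $P$, then it is valid for $\tilde P$.*

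*Proof.* Subtracting the same constant from $\gamma$ and from all entries of one column of $c$ does not change the inequality on $\Delta\times\mathbb R$. So we may assume that every column of $c$ has minimum 0. Let

$$t=\min_{i,l}\,(l+c^i_l),$$

attained in column $j$ and row $m$. As $c$ is nonnegative and has a zero entry, we have $1\le t\le k$ and $c^i_l\ge(t-l)^+$ for all $i,l$.

Let $z$ select row $m$ in column $j$ and a zero of $c$ in every other column. Validity at $(Y(z),\min z)$ gives

$$\gamma\le\min z+c^j_m\le m+c^j_m=t.$$

Now let $(y,h)\in\tilde P$. Both sides of (2) are affine in the parameter between consecutive integers, so (2) also holds for our real number $t\in[1,k]$. Therefore

$$h+\langle c,y\rangle\ \ge\ h+\sum_{i,l}(t-l)^+y^i_l\ \ge\ t\ \ge\ \gamma.\qquad\square$$

**Theorem 4** ([2, Theorem 5]). *For all $n,k\ge1$, we have $P=\tilde P$.*

*Proof.* By Lemma 1, it remains to show that any inequality $\alpha h+\langle c,y\rangle\ge\gamma$ valid for $P$ holds at every $(y,h)\in\tilde P$. If $\alpha>0$, divide by $\alpha$ and apply Lemma 3. If $\alpha\le0$, then (3) and Lemma 2 give

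$$\alpha h+\langle c,y\rangle\ \ge\ \alpha H(y)+\langle c,y\rangle\ \ge\ \gamma.\qquad\square$$

## 3 Separation problem

The set $\Lambda$ has $n^{k-1}$ elements, but (3) tests all of them at once. This is the algorithm of [2, Theorem 6].

**Theorem 5.** *Given $(y,h)\in\mathbb R^{k\times n}\times\mathbb R$, one can either confirm that it lies in $P$ or find a violated constraint of $\tilde P$, using $O(nk)$ arithmetic operations and comparisons.*

*Proof.* Check the constraints defining $\Delta$ and compute all the $s^i_l$. If (3) fails, choosing each $i_l$ to minimize $s^i_l$ yields a violated inequality (1). The sum in (2) equals $\sum_{l=2}^{t}\sum_i(1-s^i_l)$, so one running total checks (2) for all $t$. If every test succeeds, then $(y,h)\in P$ by Theorem 4. □

## 4 Variants

With $z$ ranging over the assignments and $h,g$ over the integers, define

$$\begin{aligned}
Q&=\operatorname{Conv}\{(Y(z),h):1\le h\le\min z\},\\
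P'&=\operatorname{Conv}\{(Y(z),\max z)\},\\
Q'&=\operatorname{Conv}\{(Y(z),g):\max z\le g\le k\}.
\end{aligned}$$

In [2] the bound $g\le k$ appears in the description of $Q'$ and is left implicit in its definition.

**Theorem 6** ([2, Theorem 7]). *$Q$ is the set of all $(y,h)\in\Delta\times\mathbb R$ satisfying (1) and $h\ge1$.*

*Proof.* The points generating $Q$ satisfy these constraints, by Lemma 1 and because lowering $h$ preserves (1). Conversely, let $y\in\Delta$ and $1\le h\le H(y)$. Lemma 2 writes $(y,H(y))$ as a convex combination of points $(Y(z),\min z)\in Q$. The same combination of the points $(Y(z),1)\in Q$ equals $(y,1)$. The point $(y,h)$ lies between these two, so it belongs to $Q$. □

Let $\tilde\Lambda$ consist of the matrices of $\Lambda$ with their rows in reverse order.

**Theorem 7** (cf. [2, Theorem 8]). *$P'$ is the set of all $(x,g)\in\Delta\times\mathbb R$ satisfying*

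$$\langle\lambda,x\rangle\ge k-g\qquad\forall\lambda\in\tilde\Lambda,\tag{4}$$

$$g\le t+\sum_{i,l}(l-t)^+x^i_l\qquad\forall t\in[\![1,k]\!],\tag{5}$$

*and $Q'$ is the set of all $(x,g)\in\Delta\times\mathbb R$ satisfying (4) and $g\le k$.*

*Proof.* As in [2], apply the affine bijection $x^i_l=y^i_{k+1-l}$, $g=k+1-h$, which sends $P$ to $P'$ and $Q$ to $Q'$. It turns (1) into (4), inequality (2) with parameter $k+1-t$ into (5), and $h\ge1$ into $g\le k$. Theorems 4 and 6 give the result. □

The HAL version of [2] prints (4) as $\langle\lambda,x\rangle\le g-k$. This is a sign misprint, since for $n=1$, $k=2$ and $z=(1)$ it would read $1\le-1$.

## 5 Conclusion

The description of $P$ rests on two facts. Rounding all columns with one common threshold attains the upper bound (3). After normalization, every valid lower bound on $h$ is dominated by an inequality (2) with a real parameter, that is, by a convex combination of at most two consecutive inequalities of that family. For distributions on $[\![1,k]\!]$, the sharpness of the Lai–Robbins bound thus comes out as a consequence: by Theorem 4, the least expected minimum with marginals $y$ is the least $h$ satisfying (2).
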